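# The Blind Spot of CNB: Lower Bounds for Conformal Prediction with Dirichlet Process Mixtures of Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal nonparametric Bayes (CNB) scores a response by the posterior predictive density of a Dirichlet process mixture of regressions, and has been proposed as an asymptotically optimal method. We study how far this guarantee can be strengthened for separated clusters whose proportions depend on a scalar uniform covariate. We prove that, below a threshold, CNB ignores the covariate: its scores converge to the marginal density of the response at a nearly parametric rate. We then give a two-parameter family of smooth, compactly supported densities on which a plug-in conformal set has excess length $O(n^{-1/2})$. On this family, the worst-case excess length of full and split CNB is at least of order (i) $1/p$ for polynomial kernels of degree $p$, (ii) $\log\log n/\log n$ for a squared-exponential Gaussian process, (iii) $n^{-1/3}/\log n$ when its inverse length scale has a gamma prior, and (iv) $n^{-L/(2L+2)}$ for a fixed $L$-layer ReLU network with Gaussian weights. Split CNB with a random training size and a bounded candidate range attains these rates, the last two up to $n^{o(1)}$, on average over a range of coverage levels. For $J$ Gaussian clusters with a suitable noise level $n^{-o(1)}$, kernels (i) and (ii) can give sets nearly $J$ times as long as the oracle.

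## 1 Introduction

Given an exchangeable sample, conformal prediction turns any symmetric score into a set satisfying

$$\mathbb P(Y_{n+1}\in C_\alpha(X_{n+1}))\ge 1-\alpha \tag{1}$$

(Vovk et al., 2005). The score determines the length of the set. Hoff (2023) proves that a posterior predictive score minimizes the prior expected length. To avoid choosing a parametric model, Anonymous (n.d.) takes the score from a Dirichlet process (DP) mixture of linear, polynomial, Gaussian process or neural network regressions. Theorem 2 of that paper asserts that the resulting CNB sets are asymptotically optimal under a Kullback–Leibler (KL) support condition. It gives no rate and does not distinguish between these kernels.

The mixture weights in CNB do not depend on the covariate. If the true cluster proportions do, then some regression curves must travel from one cluster to another. A slow curve wastes probability in the gap, and a fast curve is improbable under the prior. We show that these two costs set a threshold below which the posterior fits none of the dependence.

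**Contributions:** We give a criterion under which CNB is blind to the covariate (Theorem 1). For a two-cluster family with affine proportions, we turn it into a lower bound for full and split CNB (Theorem 2), and prove a matching bound for split CNB with a random training size, averaged over coverage levels (Theorem 3). We compute the rate for each regression kernel above (Theorem 4). For narrow Gaussian clusters and polynomial or fixed-scale Gaussian process kernels, we show that even very strong covariate effects are missed (Theorem 5). The lower bounds are worst-case statements: the truth depends on $n$, except for polynomial kernels in Theorem 4.

## 2 Preliminaries

Let $Z_i=(X_i,Y_i)$ be i.i.d. with law $P_0$, where $X_i\sim\mathrm{Unif}[0,1]$ and $Y_i$ has conditional density $f_0(y|x)$. Thus $f_0$ is also the joint density. It may depend on $n$, while the prior does not. We write $\phi_s$ for the $\mathcal N(0,s^2)$ density, $\Phi$ for the standard normal distribution function, and $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Constants $c,C>0$ may change between lines.

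### 2.1 Dirichlet Process Mixtures of Regressions

The prior $\Pi$ is

$$f_P(y|x)=\int\phi_s(y-g(x))\,dP(g,s),\qquad P\sim\mathrm{DP}(a,H). \tag{2}$$

Under $H$, the curve $g$ has law $G$ on $C[0,1]$, independently of $s^2\sim\mathrm{InverseGamma}(a_0,b_0)$. We use the stick-breaking representation, in which the atoms are i.i.d. from $H$ and the stick variables are i.i.d. $\mathrm{Beta}(1,a)$. The predictive density is $\hat f_N=\mathbb E[f_P\mid Z_{1:N}]$.

### 2.2 Full and Split CNB

Put $Z_{n+1}=(X_{n+1},y)$ and $\sigma_i=\hat f_N(Y_i|X_i)$. Then

$$C_\alpha^{\rm CNB}(X_{n+1})=\Big\{y\in\mathcal Y:\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb 1(\sigma_i\le\sigma_{n+1})>\alpha\Big\}. \tag{3}$$

*Full CNB* uses $N=n+1$ and $\mathcal I=\{1,\dots,n+1\}$. *Split CNB* uses an integer $N\in[n/4,n/2]$, chosen independently of the data, and $\mathcal I=\{N+1,\dots,n+1\}$. In *random-split CNB*, this $N$ is uniformly distributed. We take $\mathcal Y=[-3,3]$ and write $\Omega=[0,1]\times\mathcal Y$. Our lower bounds remain true for any larger $\mathcal Y$.

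### 2.3 Related Works

Model (2) is the single-weights dependent DP (MacEachern, 1999; Gelfand et al., 2005). With rich enough atoms, such models have large support and consistent posteriors (Barrientos et al., 2012; Pati et al., 2013). Wade et al. (2023) and Zhang et al. (2026) demonstrate by simulation that they can predict poorly. Norets & Pati (2017) obtain near-minimax rates for a model with covariate-dependent weights. None of these works gives rates for prediction sets.

Lei & Wasserman (2014), Gao et al. (2025) and Ohn (2026) prove limits on efficiency that apply to all methods over large classes. Our family is parametric, so its difficulty is specific to CNB. Castillo (2008) and van der Vaart & van Zanten (2011) prove lower bounds on Gaussian process posterior contraction. The latter include logarithmic rates for the squared-exponential kernel at truths of finite smoothness, whereas our truths are affine in $x$. Also, slow contraction alone would not give our result, because a conformal set depends only on how the posterior mean ranks responses. We therefore identify the limit of that mean.

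The test for that limit is the gradient condition for mixtures (Lindsay, 1983), used as in the theory of misspecified posteriors (Kleijn & van der Vaart, 2006). The principle that a map must be steep to avoid low-density gaps is known for generative networks (Salmona et al., 2022).

### 2.4 Problem Setup

Let $\mathcal V$ denote length, and let $\mathcal V^*(u)$ be the least area of a subset of $[0,1]\times\mathbb R$ with $P_0$-probability $u$. The *excess length* is

$$\mathcal E_\alpha=\mathbb E\,\mathcal V(C_\alpha(X_{n+1}))-\mathcal V^*(1-\alpha).$$

We ask (i) when CNB uses the covariate, (ii) how fast $\mathcal E_\alpha$ can vanish uniformly over a simple clustered family, and (iii) how large the loss can be.

## 3 The Blind Spot of CNB

### 3.1 The Construction

Consider truths, and their marginals, of the form

$$f_0(y|x)=\sum_{j=1}^Jw_j(x)k(y-m_j),\qquad \bar f(y)=\sum_{j=1}^J\bar w_jk(y-m_j),\qquad \bar w_j=\int_0^1w_j. \tag{4}$$

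Here $m_j\in[-2,2]$, and the density $k$ is positive on $(-\omega,\omega)$ and zero elsewhere, with $\omega\le1$. The clusters $S_j=[m_j-\omega,m_j+\omega]$ are disjoint.

We call $k=k_n$ *simple* if, for every $\eta>0$ and all large $n$, we have $k\le n^\eta$, and $k$ is within $L^1$ distance $n^{-4}$ of a mixture of at most $n^\eta$ normal densities with means in $[-1,1]$ and a common standard deviation in $[n^{-\eta},1]$.

Let $r(x,y)=w_j(x)/\bar w_j$ for $y\in S_j$, and $r=0$ outside the clusters. For every $u\ge0$,

$$\mathbb E\frac{u(Z)}{\bar f(Y)}=\iint u\,r. \tag{5}$$

The strength of the covariate effect is $\chi^2=\mathbb E\,r(Z)-1=\sum_j\mathrm{Var}(w_j(X))/\bar w_j$. We call a curve $g$ *profitable* if

$$\int_0^1r(x,g(x)+t)\,dx>1\quad\text{for some }t\in\mathbb R.$$

By (5), mixing a component with an unprofitable curve into $\bar f$ cannot raise the expected log-likelihood.

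**The family $\mathcal W$.** Fix $\alpha_0\in(0,2/5)$. Let $\psi(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ to the left and $1$ to the right. Set

$$k(y)=k_0\,\psi\big(2(1-|y|)/\alpha_0\big),\qquad f_0(y|x)=w(x)k(y-2)+(1-w(x))k(y+2), \tag{6}$$

with $k_0=1/(2-\alpha_0/2)$. The density $k$ is $C^\infty$ and simple (Lemma 6). It equals $k_0$ on the *plateau* $|y|\le1-\alpha_0/2$ and has mass at most $\alpha_0/2$ elsewhere. Let $\mathcal W$ consist of the affine functions $w:[0,1]\to[1/4,3/4]$ with slope $\delta\ge0$.

### 3.2 The Cost of Crossing the Gap

Let $\mu_+$ and $\mu_-$ be the measures of the sets $E_+$ and $E_-$ on which $g+t$ lies in $[1,3]$ and in $[-3,-1]$, and let $\mu_0=1-\mu_+-\mu_-$. We call $g$ *$\tau$-slow* if $\mu_0\ge\tau\min(\mu_+,\mu_-)$ for every $t$.

Suppose that $g$ is $\tau$-slow, $\tau\le1$, and that $w\in\mathcal W$ has $\|w-\bar w\|_\infty\le\tau/12$. Since $w-\bar w$ has mean zero,

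$$\Big|\int_{E_\pm}(w-\bar w)\Big|\le\frac\tau{12}\min(\mu_\pm,1-\mu_\pm)\le\frac\tau{12}\big(\min(\mu_+,\mu_-)+\mu_0\big)\le\frac{\mu_0}6.$$

As $1/\bar w+1/(1-\bar w)\le16/3$, it follows that

$$\int_0^1r(x,g(x)+t)\,dx\le1-\mu_0+\frac89\mu_0\le1. \tag{7}$$

So no slow curve is profitable.

### 3.3 The Choices of $G$

We consider four priors for the curves.

1. **(Poly)** Polynomials of fixed degree $p\ge1$ with nondegenerate Gaussian coefficients.
2. **(GP)** The centered Gaussian process with covariance $\rho^2\exp\{-(x-x')^2/(2\ell^2)\}$.
3. **(GP-Γ)** The same process with a gamma prior on $1/\ell$, independently for each atom.
4. **(NN)** A fully connected ReLU network with $L\ge2$ affine layers, fixed hidden widths of at least two, and i.i.d. centered Gaussian weights and biases.

Choices 1, 2 and 4 are the regression kernels of Anonymous (n.d., Section 3.4). Choice 3 adapts to unknown smoothness in ordinary regression (van der Vaart & van Zanten, 2009). All four satisfy the following assumptions.

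**A1.** For every $\eta>0$ and all large $n$, $\inf_{|t|\le3}G(\|g-t\|_\infty\le n^{-5})\ge e^{-n^\eta}$.

**A2.** For some $D\ge1$ and all large $B$, a set $\mathcal G_B$ with $G(\mathcal G_B^c)\le e^{-B}$ is covered by $\exp(B^D)$ sup-norm balls of radius $e^{-B}$.

## 4 Theoretical Results

In the first result, the scores are computed at $y=Y_{n+1}$. All proofs are in the appendices.

**Theorem 1 (Blindness of CNB)** *Assume A1 and A2. Let $f_0$ have the form (4), with $J$ fixed, $k$ simple, and the $\bar w_j$ bounded away from zero. Suppose that, for some $\kappa>0$ and all large $n$,*

$$G(g\text{ is profitable})\le\exp(-4n\chi^2-n^\kappa). \tag{8}$$

*Then, for full and split CNB and every $\eta>0$,*

$$\max_{i\in\mathcal I}\mathbb P\big(|\sigma_i-\bar f(Y_i)|>n^{-1/2+\eta}\big)\to0.$$

The proportions $w_j$ need only be measurable. The scores converge quickly to a density in which the covariate does not appear. The next two theorems concern the family (6).

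**Theorem 2 (Lower bound on the excess length)** *Assume A1 and A2. Let $\tau_n\le1$ satisfy $G(g\text{ is not }\tau_n\text{-slow})\le e^{-n\tau_n^2}$, and let $n^{-1/2+\kappa}\le\delta_n\le\tau_n/6$ for some $\kappa>0$. For all large $n$, there is $w\in\mathcal W$ with slope $\delta_n$ at which full and split CNB satisfy*

$$\mathcal E_\alpha\ge\alpha_0^2\,\delta_n/64\quad\text{for all }\alpha\in[\alpha_0,2/5].$$

**Theorem 3 (Matching upper bound)** *Assume A1, and let $\tau_n\ge n^{-1/2+\kappa}$ for some $\kappa>0$. Suppose that, for all large $n$ and every $z\in[0,1]$, there is a curve $h_z$ with*

$$\int_0^1|h_z(x)-2\,\mathrm{sgn}(x-z)|\,dx\le\tau_n,\qquad\inf_{|t|\le1}G(\|g-h_z-t\|_\infty\le n^{-5})\ge e^{-n^{1-\kappa}\tau_n^2}. \tag{9}$$

*Then, for all large $n$, every $w\in\mathcal W$ with slope $\delta$, and every $\alpha\in[\alpha_0,2/5]$, random-split CNB satisfies*

$$\mathcal E_\alpha\le C(\tau_n+\delta^{1/3}\tau_n^{2/3}),\qquad\int_{\alpha_0}^{2/5}\mathcal E_\alpha\,d\alpha\le C\tau_n, \tag{10}$$

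*where $C$ depends only on $\alpha_0$.*

Together these results describe a threshold. Below it, CNB can lose a fixed multiple of $\delta$. When $\delta/\tau_n\to\infty$, random-split CNB loses only $o(\delta)$.

**Theorem 4 (The rate of each kernel)** *For all large $n$, full and split CNB satisfy*

$$\sup_{w\in\mathcal W}\ \inf_{\alpha\in[\alpha_0,2/5]}\mathcal E_\alpha\ge c\,\underline\tau_n,$$

*and random-split CNB satisfies (10) with $\tau_n=C\overline\tau_n$, where $\kappa>0$ is arbitrarily small and:*

| Prior | $\underline\tau_n$ | $\overline\tau_n$ |
|---|---|---|
| (Poly) | $1/p$ | $1/p$ |
| (GP) | $\log\log n/\log n$ | $\log\log n/\log n$ |
| (GP-Γ) | $n^{-1/3}/\log n$ | $n^{-1/3+\kappa}$ |
| (NN) | $n^{-L/(2L+2)}$ | $n^{-L/(2L+2)+\kappa}$ |

*For (Poly), the constants do not depend on $p$, and the lower bound holds at a fixed $w$. In contrast, a split conformal set with a plug-in score has $\mathcal E_\alpha\le Cn^{-1/2}$ for all $w\in\mathcal W$ and $\alpha\in[\alpha_0,2/5]$.*

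With linear or polynomial kernels, CNB is therefore not asymptotically optimal, even at a smooth, compactly supported truth. For the other three priors, the proof of Theorem 3 shows that every member of the family lies in the KL support. Their slow rates thus occur under the support condition of Anonymous (n.d.).

The last result needs neither a plateau nor compact support.

**Theorem 5 (Losing a factor equal to the number of clusters)** *Let $G$ be (Poly) or (GP). Fix $\alpha\in(0,1)$, distinct $m_1,\dots,m_J\in[-2,2]$, and measurable proportions with $\inf w_j>0$ and $\bar w_j=1/J$. There is $C$ such that the following holds. If*

$$f_0(y|x)=\sum_jw_j(x)\phi_{s_n}(y-m_j),\qquad s_n=n^{-o(1)},\qquad s_n\le n^{-C/\log\log n},$$

*then full and split CNB satisfy*

$$\mathbb E\,\mathcal V(C_\alpha^{\rm CNB}(X_{n+1}))\ge(1-o(1))\,2Js_n\Phi^{-1}(1-\alpha/2).$$

*In particular, for every $J'<J$, there are $C^\infty$ proportions for which this length eventually exceeds $J'\,\mathcal V^*(1-\alpha)$.*

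Here the covariate can almost determine the cluster, and CNB still reports all $J$ clusters.

## 5 Discussion

On separated clusters, the efficiency of CNB is governed by the prior cost of a near-discontinuous curve, however smoothly the truth depends on the covariate. A random length scale or a deeper network improves the rate, but none of the four priors reaches $n^{-1/2}$. The obstruction comes from the constant weights in (2), which suggests using covariate-dependent weights in the score.

The results have three limitations. First, the matching upper bound is proved for random-split CNB, and full CNB could be worse. Second, at a fixed $\alpha$ we determine the threshold in $\delta$, while the worst-case rates match after averaging over $\alpha$. Third, we analyze exact posterior scores, without Monte Carlo error.

## References

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Manuscript under double-blind review, n.d.

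J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

A. Barrientos, A. Jara, and F. Quintana. On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Anal.*, 2012.

A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2008.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

A. Gelfand, A. Kottas, and S. MacEachern. Bayesian nonparametric spatial modeling with Dirichlet process mixing. *JASA*, 2005.

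S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge, 2017.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

B. Kleijn and A. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 2006.

W. Kruijer, J. Rousseau, and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.

S. MacEachern. Dependent nonparametric processes. *ASA Proc. Section on Bayesian Statistical Science*, 1999.

A. Norets and D. Pati. Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 2017.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

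D. Pati, D. Dunson, and S. Tokdar. Posterior consistency in conditional distribution estimation. *J. Multivariate Anal.*, 2013.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 2009.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 2011.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

S. Wade, V. Inácio, and S. Petrone. Bayesian dependent mixture models: A predictive comparison and survey. arXiv:2307.16298, 2023.

Z. Zhang, V. Inácio, and S. Wade. The generalized underlap coefficient with an application in clustering. arXiv:2602.19473, 2026.

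A. Zygmund. *Trigonometric Series*. Cambridge, 1959.

## A Auxiliary Results

**Lemma 6** *The density $k$ in (6) is simple.*

**Proof:** We correct $k$ before smoothing, following the idea of Kruijer et al. (2010). Fix an integer $d$ and put $k_s=\sum_{j<d}(-s^2/2)^jk^{(2j)}/j!$. The derivative of $\phi_s*k_s$ with respect to $s^2/2$ is $(-s^2/2)^{d-1}\phi_s*k^{(2d)}/(d-1)!$. Hence $\|\phi_s*k_s-k\|_1\le Cs^{2d}$.

With $u=1-|y|$, we have $|k^{(j)}|\le C_ju^{-2j}k$. So, for small $s$, $k_s\ge0$ where $u\ge s^{1/4}$. Elsewhere $|k_s|\le Cs^{2d}$, because $k$ vanishes to infinite order at $\pm1$. The normalized positive part $\nu$ of $k_s$ therefore satisfies $\|\phi_s*\nu-k\|_1\le Cs^{2d}$.

Cut $[-1,1]$ into $O(s^{-2})$ intervals of length at most $s^2$. On each, Carathéodory's theorem replaces $\nu$ by at most $2d$ atoms with the same moments of order below $2d$. By Taylor's theorem, this changes $\phi_s*\nu$ by at most $Cs^{4d}\|\phi_s^{(2d)}\|_1=Cs^{2d}$ in $L^1$. Take $s=n^{-\eta/3}$ and $d>6/\eta$. ∎

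**Lemma 7** *Assume A1, let $k$ be simple, and let $\eta\in(0,1)$. For all large $n$, the following holds. Let $\tilde f(y|x)=\sum_{j\le M}v_jk(y-h_j(x))$, with $M\le n$ and $v$ a probability vector. Suppose that $Q\ge1$ and $G(\|g-h_j-t\|_\infty\le n^{-5})\ge e^{-Q}$ for all $j$ and $|t|\le1$. Then*

$$\Pi\big(\|f_P-\tilde f\|_1\le n^{-3},\ \inf_\Omega f_P\ge n^{-8}\big)\ge e^{-MQn^\eta}.$$

**Proof:** Use simplicity with $\eta/4$. Up to an $L^1$ error $n^{-4}$, $\tilde f$ is a mixture (2) with $M'\le Mn^{\eta/4}$ atoms of the form $(h_j+t,s)$, where $s\in[n^{-\eta/4},1]$.

Require the first stick variable to lie in $[n^{-7},2n^{-7}]$, with an atom having $\|g\|_\infty\le1$ and standard deviation in $[1,2]$. This gives the bound on $\Omega$. Require the next $M'$ stick variables to be within $n^{-7}$ of values that produce the target weights. Require their curves and standard deviations to be within $n^{-5}$ of the targets.

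Changing one stick variable by $\epsilon$ moves the weights by at most $2\epsilon$ in $\ell^1$. The total $L^1$ error is thus at most $n^{-4}+CM'n^{-7}+Cn^{-5}/s\le n^{-3}$. The requirements for each atom have probability at least $\exp(-Q-Cs^{-2}-C\log n)$, and they are independent. ∎

**Lemma 8** *If $\|g-q\|_\infty\le1/4$ for a polynomial $q$ of degree at most $p$, then $g$ is $1/(64p)$-slow.*

**Proof:** We may take $t=0$. Let $\mu=\min(\mu_+,\mu_-)$ and $b=\mu/4$, and suppose that $\mu_0<\mu/(64p)$. Outside $E_0=[0,1]\setminus(E_+\cup E_-)$, we have $|q|\le4$.

The interpolation formula of M. Riesz (Zygmund, 1959, Chapter X) gives $|F'(0)|\le p\max_j|F(\vartheta_j)|$ for trigonometric polynomials $F$ of degree at most $p$, where $\vartheta_j=(2j-1)\pi/(2p)$ and $1\le j\le2p$. Fix $x\in[b,1-b]$. We apply this to $F(\vartheta)=q(x+u\sin\vartheta)$, choosing $u\in[b/2,b]$ so that no node falls in $E_0$. The excluded values of $u$ have measure at most

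$$\int_{E_0}\sum_j\frac{\mathbb 1\{\xi\le|\sin\vartheta_j|\le2\xi\}}{|\sin\vartheta_j|}\,dz,\qquad\xi=|z-x|/b.$$

The distances of the $\vartheta_j$ from $\pi\mathbb Z$ are odd multiples of $\pi/(2p)$, each occurring at most four times. If $|\sin\vartheta_j|\le2\xi$, this distance is at most $\pi\xi$. So the sum has at most $8p\xi$ nonzero terms, and the integral is at most $8p\mu_0<b/2$. A suitable $u$ exists, and $|q'(x)|\le8p/b=32p/\mu$.

Both $E_+$ and $E_-$ meet $[b,1-b]$, so $q$ traverses $(-3/4,3/4)$ within that interval. This takes time at least $3\mu/(64p)$, during which $|g|<1$. This contradicts the bound on $\mu_0$. ∎

The next lemma adapts standard comparison inequalities for plug-in rules and ranking (Audibert & Tsybakov, 2007; Clémençon et al., 2008; see also Ohn, 2026).

**Lemma 9** *Let $w\in\mathcal W$ have slope $\delta$. Let $\hat f$ be a conditional density fitted on the training part, with null level sets in $\Omega$, and put $\varepsilon^2=\mathbb E\,d_H^2(\hat f,f_0)$. For large $n$ and $\alpha\in[\alpha_0,2/5]$, the split conformal set with score $\hat f$ satisfies*

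$$\mathcal E_\alpha\le C\big(n^{-1/2}+\min\{\varepsilon,\varepsilon^{4/3}\delta^{-1/3}\}\big),\qquad\int_{\alpha_0}^{2/5}\mathcal E_\alpha\,d\alpha\le C\big(n^{-1/2}+\varepsilon^2/\delta\big),$$

*with $C$ depending only on $\alpha_0$.*

**Proof:** Condition on the training part. Let $\Omega_v$ and $\Omega_v^*$ be subsets of $\Omega$ of area $v$ that maximize $\int\hat f$ and $\int f_0$, respectively. Put $\Delta(v)=P_0(\Omega_v^*)-P_0(\Omega_v)$ and $e=|\min(\hat f,1)-f_0|$. Since $f_0\le1$,

$$e^2\le4(\sqrt{\hat f}-\sqrt{f_0})^2,\qquad e^2/(e+f_0)\le4(\sqrt{\hat f}-\sqrt{f_0})^2.$$

On a horizontal line where $f_0$ reaches $\lambda/2$, its slope in $x$ is at least $\delta\lambda/2$ in absolute value. Hence

$$\mathrm{area}\{|f_0-\lambda|\le t\}\le16t/(\delta\lambda)\qquad(t\le\lambda/2). \tag{11}$$

*One level.* Call $v$ moderate if $P_0(\Omega_v)\le1-\alpha_0/2$. We claim that, for such $v$,

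$$v-\mathcal V^*(P_0(\Omega_v))\le C\Delta(v),\qquad\Delta(v)\le C\min\{d_H,d_H^{4/3}\delta^{-1/3}\}. \tag{12}$$

Let $b\le6$ be the area of $\Omega_v\triangle\Omega_v^*$. Since $\Omega_v$ also maximizes $\int\min(\hat f,1)$, we have $\Delta\le\int_{\Omega_v\triangle\Omega_v^*}e\le2d_H\sqrt b$. If $\Delta>\alpha_0/4$, then $d_H\ge c$ and (12) is immediate. Otherwise $P_0(\Omega_v^*)\le1-\alpha_0/4$. Up to this probability, the density threshold $\lambda$ of an optimal set is at least $\alpha_0/24$, so $\mathcal V^*$ is $24/\alpha_0$-Lipschitz. This gives the first inequality. By (11) with $t=b\delta\lambda/32$,

$$\Delta=\int_{\Omega_v\triangle\Omega_v^*}|f_0-\lambda|\ge b^2\delta\lambda/64.$$

Eliminating $b$ gives the second.

*All levels.* By Fubini's theorem,

$$\int_0^6\Delta(v)\,dv=\iint_{\Omega^2}(f_0(z')-f_0(z))_+\mathbb 1\{\hat f(z')<\hat f(z)\}\,dz\,dz'.$$

A contributing pair has $|f_0(z')-f_0(z)|\le2\max(e(z),e(z'))$. The integral is therefore at most $4\int e(z)\,\mathrm{area}\{z'\in\Omega:|f_0(z')-f_0(z)|\le2e(z)\}\,dz$. Use (11) where $e\le f_0/4$, and the bound $6$ elsewhere. The integrand is at most $Ce^2/(\delta(e+f_0))$, so $\int\Delta\le Cd_H^2/\delta$.

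*Calibration.* For each of the $n'\ge n/2$ calibration points, let $V_i$ be the area of $\Omega\cap\{\hat f\ge\sigma_i\}$. These variables have distribution function $v\mapsto P_0(\Omega_v)$, and hence a density at most one. The conformal band is $\Omega_V$, where $V$ is the $\lfloor\alpha(n'+1)\rfloor$-th largest $V_i$. Thus $U=P_0(\Omega_V)$ is a uniform order statistic with $\mathbb E|U-1+\alpha|\le Cn^{-1/2}$. By (12),

$$V-\mathcal V^*(1-\alpha)\le C|U-1+\alpha|+C\Delta(V)\mathbb 1\{V\text{ is moderate}\}.$$

The first claim follows from (12) and Jensen's inequality. The second follows from $\int\Delta(V)\,d\alpha\le(n'+1)^{-1}\sum_i\Delta(V_i)$, whose conditional mean is at most $\int\Delta$. ∎

## B Proofs of the Main Results

### Proof of Theorem 1

It suffices to treat an arbitrary deterministic sequence $N\in[n/4,n+1]$, and $\eta<1/2$. Let $R$ be a constant bounding $r$. Choose $0<\zeta<\kappa$ with $\zeta(D+5)/2<\eta$. Put $B=n^\zeta$, $\epsilon^2=B^{D+3}/n$, and

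$$\mathcal L(P)=\prod_{i\le N}\frac{f_P(Y_i|X_i)}{\bar f(Y_i)},\qquad T(P)=1+\int s^{-1}dP\ \ge\ \sup f_P.$$

By Jensen's inequality and the gamma law of $s^{-2}$, we have $\int e^{cT^2}d\Pi<\infty$. In particular, $\int_AT\,d\Pi\le C\,\Pi(A)^{1/2}$ for every $A$. We write w.h.p. for "with probability tending to one".

*Step 1: the denominator.* By A1 and Lemma 7, the set $U=\{\|f_P-\bar f\|_1\le n^{-3}\}$ has prior mass at least $e^{-\sqrt B}$. Since $f_0\le R\bar f$, each $P\in U$ satisfies $P_0(f_P<(1-1/n)\bar f)\le Rn^{-2}$. Hence $\mathbb P(\mathcal L(P)<1/4)\le2R/n$. By Fubini's theorem and Markov's inequality, w.h.p.,

$$\int\mathcal L\,d\Pi\ge e^{-\sqrt B}/8. \tag{13}$$

*Step 2: profitable curves.* Let $A_1$ be the set of $P$ that give weight above $1/n$ to profitable curves. Then $\Pi(A_1)\le nG(g\text{ is profitable})$. Write $\mathcal L(P)=\prod_ir(Z_i)\prod_i(f_P/f_0)(Z_i)$. The first product has mean at most $e^{2n\chi^2}$, and the second has mean at most one. Two applications of Markov's inequality and (8) give, w.h.p.,

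$$\int_{A_1}T\mathcal L\,d\Pi\le ne^{2n\chi^2}\cdot Cn\,\Pi(A_1)^{1/2}\le e^{-B/4}.$$

For an unprofitable $g$, and any $s$,

$$\iint\phi_s(y-g(x))r(x,y)\,dx\,dy=\int\phi_s(t)\int_0^1r(x,g(x)+t)\,dx\,dt\le1.$$

So (5) yields the key inequality

$$\mathbb E[f_P/\bar f]\le1+R/n\qquad(P\notin A_1). \tag{14}$$

*Step 3: a sieve.* Let $K=\lceil B\rceil$, and write $P=\sum_{j\le K}p_j\delta_{(g_j,s_j)}+p_*P'$ with $P'\sim\mathrm{DP}(a,H)$. Let $\mathcal S$ be the event that $p_*\le n^{-3}$, that $T(P')\le B$, and that $g_j\in\mathcal G_B$ and $1+1/s_j\le B$ for all $j\le K$. Since $-\log p_*$ is gamma with shape $K$ and rate $a$, we have $\Pi(p_*>n^{-3})\le(3a\log n)^K/K!$. Hence $\Pi(\mathcal S^c)\le(2K+2)e^{-B}$.

On $A_2=\mathcal S^c\setminus A_1$, (14) gives $\mathbb E\mathcal L\le e^{2R}$. Thus $\int_{A_2}T\mathcal L\,d\Pi\le e^{-B/4}$ w.h.p.

On $\mathcal S$ we have $T\le B$. Up to a uniform error $Bn^{-3}$, $f_P$ is a sum of $K$ terms, each $B^2$-Lipschitz in $p_j$, $g_j$ and $1/s_j$. By A2, the class $\{f_P:P\in\mathcal S\setminus A_1\}$ contains a sup-norm $1/n$-net of size at most $\exp(B^{D+2})$. Add $1/n$ to each net element. Every $f_P$ in the class then has an envelope $u$ with $f_P\le u\le f_P+2/n$ and, by (5) and (14), $\mathbb E[u/\bar f]\le1+7R/n$.

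*Step 4: concentration.* Put $\mathsf d(u)^2=\mathbb E(\sqrt{u/\bar f}-1)^2$. If $\mathsf d(u)>\epsilon$, then

$$\mathbb E\sqrt{u/\bar f}=\tfrac12\big(1+\mathbb E[u/\bar f]-\mathsf d(u)^2\big)\le1-\epsilon^2/4.$$

So $\prod_i(u/\bar f)(Z_i)\le e^{-N\epsilon^2/4}$, except with probability $e^{-N\epsilon^2/8}$. Let $A_3$ consist of the $P\in\mathcal S\setminus A_1$ with such an envelope. A union bound gives $\int_{A_3}T\mathcal L\,d\Pi\le e^{-B/4}$ w.h.p.

If $\mathsf d(u)\le\epsilon$, then $\bar f\le B$ gives $\mathbb E|u-\bar f|\le B(\epsilon^2+2\epsilon)\le3B\epsilon$. Also $|u-\bar f|\le2B$. Apply Hoeffding's inequality and a union bound. W.h.p., for all $P\notin A_1\cup A_2\cup A_3$, both the $P_0$-mean of $|f_P-\bar f|$ and its average over $Z_{1:N}$ are at most $5B\epsilon$.

For the remaining $P$, use $|f_P-\bar f|\le2BT$. By (13), they contribute at most $48Be^{\sqrt B-B/4}\le B\epsilon$ to the posterior mean. Hence, w.h.p., both means of $|\hat f_N-\bar f|$ are at most $6B\epsilon=o(n^{-1/2+\eta})$. Markov's inequality gives the claim, through the $P_0$-mean for split CNB, and through the sample average and exchangeability for full CNB. ∎

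### Proof of Theorem 2

Write $\delta=\delta_n$, let $\gamma=\alpha_0/8$, and take $w(x)=\frac12+\delta(x-\frac12+\gamma)$. Then $\bar w=\frac12+\gamma\delta$, $\|w-\bar w\|_\infty\le\tau_n/12$, and $\chi^2\le\tau_n^2/27$. By (7), condition (8) holds, so Theorem 1 applies.

Let $A$ be the product of $[0,\gamma]$ and the plateau of the upper cluster. Its area is at least $1.6\gamma$. On $A$ we have $\bar f=k_0(\frac12+\gamma\delta)$. On the lower cluster, which has probability above $0.49$, we have $\bar f\le k_0(\frac12-\gamma\delta)$. By Theorem 1, w.h.p. more than $2/5$ of the scores are below $k_0/2$, and the test score exceeds $k_0/2$ if $Z_{n+1}\in A$.

Let $\pi(x,y)=\mathbb P(y\in C_\alpha^{\rm CNB}(x))$. We have shown that $\int_A(1-\pi)f_0\to0$, uniformly in $\alpha\le2/5$. Since $f_0\ge1/6$ on $A$, eventually $\int_A\pi\ge\gamma$.

The oracle excludes $A$. To see this, put $\lambda_0=k_0\{\frac12-\delta(\frac12-3\gamma)\}$. On the upper plateau, $f_0<\lambda_0$ requires $x<2\gamma$. On the lower plateau, it requires $x>1-4\gamma$. The cluster has weight below $1/2$ in both cases, so

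$$P_0(f_0<\lambda_0)\le\alpha_0/2+3\gamma<\alpha.$$

The density threshold $\lambda$ of an oracle set $C^*$ thus lies in $[\lambda_0,k_0]$, and $\lambda-f_0\ge k_0\gamma\delta$ on $A$.

By (1), $\int(\pi-\mathbb 1_{C^*})f_0\ge0$. Also $(\pi-\mathbb 1_{C^*})(\lambda-f_0)\ge0$ pointwise. Therefore

$$\lambda\,\mathcal E_\alpha\ge\int(\pi-\mathbb 1_{C^*})(\lambda-f_0)\ge k_0\gamma\delta\int_A\pi\ge k_0\gamma^2\delta.\qquad∎$$

### Proof of Theorem 3

Write $\tau=\tau_n$ and $M=\max(1,\lceil\sqrt{\delta/\tau}\rceil)$. Set

$$\tilde f(y|x)=w(0)k(y-2)+(1-w(1))k(y+2)+\frac\delta M\sum_{j=1}^Mk(y-h_{j/M}(x)).$$

If the $h_z$ were exact steps, this would be (6) with a staircase within $\delta/M$ of $w$. Its squared Hellinger distance from $f_0$ would be at most $C\delta^2/M^2\le C\delta\tau$. The actual curves add an $L^1$ error of at most $\delta\tau\|k'\|_1\le2\delta\tau$. Moreover $f_0\le3\tilde f$, and $u\log u-u+1\le C(\sqrt u-1)^2$ on $[0,3]$. Hence $\mathrm{KL}(f_0\|\tilde f)\le C\delta\tau$.

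Apply Lemma 7 with $Q=n^{1-\kappa}\tau^2\ge n^\kappa$, using A1 for the two constant curves. It gives an event $U$ with $-\log\Pi(U)\le(M+2)n\tau^2\le4n\tau(\tau+\delta)$. For $1\le u\le n^8$, we have $\log u\le(1+8\log n)(1-1/u)$. So, on $U$,

$$\int f_0\log(\tilde f/f_P)\le3(1+8\log n)\|\tilde f-f_P\|_1\le n^{-2}.$$

The chain rule and Jensen's inequality give the bound of Barron (1987),

$$\sum_{N=0}^{n-1}\mathbb E\,\mathrm{KL}(f_0\|\hat f_N)\le-\log\Pi(U)+n\sup_{P\in U}\mathrm{KL}(f_0\|f_P).$$

For the random split, it follows that $\mathbb E\,d_H^2(\hat f_N,f_0)\le C\tau(\tau+\delta)$.

It remains to exclude ties. The posterior density with respect to $\Pi$ is at most a data-dependent multiple of $T^N$. By Cauchy–Schwarz, $\int e^{c/s^2}dP$ has finite posterior mean for small $c$. So $\hat f_N(\cdot|x)$ is analytic in a strip and nonconstant, and its level sets are null.

Now apply Lemma 9, using the bound by $\varepsilon$ when $\delta\le\tau$ and the other two bounds when $\delta>\tau$. ∎

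### Proof of Theorem 4

We verify A1, A2 and the hypotheses of Theorems 2 and 3. In Theorem 2 we take $\delta_n=\tau_n/6$.

**(Poly).** A sup-norm ball of radius $n^{-5}$ around a degree-$p$ polynomial bounded by $3$ has probability at least $n^{-C_p}$. This gives A1. Restricting the coefficients to $[-B,B]$ gives A2. Every curve is $1/(64p)$-slow by Lemma 8.

For (9), substitute $x=(1+\cos\vartheta)/2$ in $2\,\mathrm{sgn}(x-z)$, which gives an even periodic function of variation at most $8$. Convolve it with the Jackson kernel, an even trigonometric probability density of degree at most $p$ with first absolute moment at most $C/p$. The result is a polynomial $h_z$ of degree at most $p$, with $|h_z|\le2$ and $L^1$ error at most $C/p$.

**(GP) and (GP-Γ): approximation.** Condition on $\Lambda=1/\ell$, and put $\Lambda'=\max(\Lambda,1)$. With $\xi_j$ i.i.d. standard normal, the process is the restriction of the entire function

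$$g(z)=\rho e^{-\Lambda^2z^2/2}\sum_j\xi_j(\Lambda z)^j/\sqrt{j!},\qquad\mathbb E|g(z)|^2=\rho^2e^{2\Lambda^2(\operatorname{Im}z)^2}.$$

Let $\hat g_j$ be its Chebyshev coefficients on $[0,1]$. Cauchy's formula on the ellipse $z=\frac12+\frac14(\zeta+1/\zeta)$, $|\zeta|=e^t$, and Minkowski's inequality give $\mathrm{sd}(\hat g_j)\le2\rho\exp(-jt+\frac14\Lambda^2\sinh^2t)$. Taking $t=\frac12\log j$ or $t=1/\Lambda'$ yields

$$\mathrm{sd}(\hat g_j)\le2\rho\,e^{\Lambda^2j/16}j^{-j/2},\qquad\mathrm{sd}(\hat g_j)\le3\rho\,e^{-j/\Lambda'}. \tag{15}$$

For large $B$, except with probability $3e^{-B^2/2}$, we have $|\hat g_j|\le B(j+1)\,\mathrm{sd}(\hat g_j)$ for all $j$. Restricting also to $\Lambda\le B^2$, truncating at degree $B^4$ and discretizing the coefficients proves A2 with $D=6$.

Now take $B=n$. For (GP), the first bound in (15) gives

$$G\big(g\text{ is within }1/n\text{ of a polynomial of degree}\le C_1\log n/\log\log n\big)\ge1-3e^{-n^2/2}. \tag{16}$$

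For (GP-Γ), we have $\Lambda\le n^{1/3}$ except with probability $e^{-cn^{1/3}}$. The second bound then gives the same approximation with degree $Cn^{1/3}\log n$. In both cases, Lemma 8 verifies the hypothesis of Theorem 2 with $\tau_n=c\underline\tau_n$.

**(GP) and (GP-Γ): prior mass.** For centered jointly Gaussian variables, $\mathbb P(\bigcap_j\{|\hat g_j|\le\epsilon_j\})\ge\prod_j\mathbb P(|\hat g_j|\le\epsilon_j)$ (Šidák, 1967). Take $\epsilon_j=n^{-6}(j+1)^{-2}$ and $\Lambda\le n$. By (15), the first $C\Lambda'\log n$ factors are each at least $n^{-C}$, and the rest have product at least $1/2$.

For $h$ in the reproducing kernel Hilbert space $\mathbb H$, shifting a centered ball to $h$ reduces its probability by a factor of at most $e^{\|h\|_{\mathbb H}^2/2}$ (Ghosal & van der Vaart, 2017, Chapter 11). The reproducing property and Young's inequality give $\|F*\phi_\ell\|_{\mathbb H}^2\le C\Lambda\|F\|_2^2$. Therefore

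$$G(\|g-F*\phi_\ell\|_\infty\le2n^{-6}\mid\Lambda)\ge\exp\{-C\Lambda'(\|F\|_2^2+\log^2n)\}. \tag{17}$$

First let $\ell$ be fixed. Let $q$ be a polynomial of degree $p\le\log n/(10\log\log n)$ with $|q|\le3$ on $[0,1]$. Its Chebyshev expansion gives $|q(z)|\le3(C(1+|z|))^p$ on $\mathbb C$. Put $F(u)=\mathbb E\,q(u+\mathrm i\ell\xi)$, with $\xi$ standard normal. Then $F$ is real, $F*\phi_\ell=q$ by the mean value property, and $|F(u)|\le3(C(1+|u|+\sqrt p))^p$.

Set $F$ to zero outside $|u|\le\log n$. This changes $F*\phi_\ell$ on $[0,1]$ by at most $e^{-c\log^2n}$, and leaves $\|F\|_2^2\le(C\log n)^{2p+1}\le n^{1/5+o(1)}$. With $p=0$, (17) proves A1 for (GP), and also for (GP-Γ) on restricting to $\Lambda\in[1,2]$. With the largest allowed $p$ and the Jackson polynomials $q=h_z+t$, the probability is at least $\exp(-n^{1/4})$. This proves (9) for (GP), with $\kappa=1/4$.

For (GP-Γ), let $\tau=n^{-1/3+\kappa}$ and $h_z=2\,\mathrm{sgn}(\cdot-z)*\phi_{\tau/4}$, which has $L^1$ error at most $\tau$. The event $|\Lambda-4/\tau|\le n^{-7}$ has probability at least $e^{-C/\tau}$. On it, $F=(2\,\mathrm{sgn}(\cdot-z)+t)\mathbb 1_{[-1,2]}$ satisfies $|F*\phi_\ell-h_z-t|\le n^{-6}$ on $[0,1]$. By (17), the probability in (9) is at least $\exp(-C\tau^{-1}\log^2n)$, which suffices.

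**(NN).** Let $\beta$ be the parameter vector. On $|\beta|\le B$, with $B\ge1$, the map $\beta\mapsto g$ is $CB^L$-Lipschitz in sup norm. This gives A1 and A2.

The curve $g$ is $|\beta|^L$-Lipschitz in $x$. If $g+t$ visits both clusters, then $\mu_0\ge2|\beta|^{-L}$. Hence $G(g\text{ is not }\tau\text{-slow})\le\exp(-c\tau^{-2/L})$ for small $\tau$. This is at most $e^{-n\tau^2}$ when $\tau$ is a small multiple of $n^{-L/(2L+2)}$.

For (9), put $v=2/\tau$ and $h_z(x)=-2+4v\{(x-z)_+-(x-z-1/v)_+\}$, which has $L^1$ error at most $\tau$. Two units in the first layer produce the two hinges. Their difference is nonnegative and passes through any later ReLU. Scaling each layer by $(4v)^{1/L}$ realizes $h_z+t$ with $|\beta|\le C\tau^{-1/L}$. So the probability in (9) is at least $\exp(-C\tau^{-2/L}-C\log n)$. This suffices for $\tau=n^{-L/(2L+2)+\kappa}$.

**The plug-in set.** Since $\mathbb P(Y>0|X)=w(X)$, the two Legendre coefficients of $w$ can be estimated by sample means. Project the estimate onto $\mathcal W$ in $L^2$ and insert it into (6). Mix in a standard normal density with weight $1/n$ to remove ties. Then $\mathbb E\,d_H^2\le C/n$, and Lemma 9 applies. ∎

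### Proof of Theorem 5

Let $\omega=s_n\sqrt{10\log n}$, and let $k$ be $\phi_{s_n}$ conditioned on $(-\omega,\omega)$. Then $\|k-\phi_{s_n}\|_1\le4n^{-5}$, so $k$ is simple. Samples of size $n+1$ from the original and truncated truths can be coupled to agree w.h.p. The truncated truth has the form (4), with $r\le J$ and $\chi^2\le J$.

Statement (16) holds for both priors. Let $g$ be within $1/n\le\omega$ of a polynomial $q$ of degree $p\le C_1\log n/\log\log n$. We show that $g$ is unprofitable. Fix $t$.

If $g+t$ spends time at most $J^{-2}$ in each cluster, then $\int r(x,g(x)+t)\,dx\le J\cdot J^{-2}\cdot J=1$.

Otherwise, $|q+t-m_j|\le2\omega$ on a set of measure at least $J^{-2}$, for some $j$. The Remez inequality states that $\sup_{[0,1]}|F|\le(4/|E|)^p\sup_E|F|$ for polynomials $F$ of degree at most $p$ and measurable $E\subset[0,1]$ (Borwein & Erdélyi, 1995, Section 5.1). It gives

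$$\|g+t-m_j\|_\infty\le3\omega(4J^2)^p\to0$$

when $C>C_1\log(4J^2)$. So $g+t$ meets no other cluster, and $\int r(x,g(x)+t)\,dx\le\int w_j/\bar w_j=1$.

Thus (8) holds. Let $\xi_i$ be the standardized residual of $Y_i$ within its cluster. By Theorem 1 and the coupling, $Js_n\sigma_i=\phi_1(\xi_i)+o_{\mathbb P}(1)$, uniformly over $i\in\mathcal I$ in the sense of that theorem.

Fix $0<z<\Phi^{-1}(1-\alpha/2)$, and let $A=[0,1]\times\bigcup_j[m_j-zs_n,m_j+zs_n]$. Since $\mathbb P(|\xi|>z)>\alpha$, the probability that $Z_{n+1}$ lies in $A$ and is not covered tends to zero. On $A$ we have $f_0\ge c/s_n$, so the expected uncovered area in $A$ is $o(s_n)$. The area of $A$ is $2Jzs_n$, and $z$ was arbitrary. This proves the length bound.

Finally, let $W=\mathbb E\max_jw_j(X)$. If $W>1-\alpha$, an interval around the most probable center at each $x$ shows that

$$\mathcal V^*(1-\alpha)\le2s_n\Phi^{-1}\Big(\frac12+\frac{1-\alpha}{2W}\Big).$$

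Smooth the indicators of $J$ equal subintervals by periodic convolution, and mix in a small multiple of the constant $1/J$. This gives admissible $C^\infty$ proportions with $W$ arbitrarily close to one, and the lower bound on the ratio approaches $J$. ∎
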